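\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Hm}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\val}{\mathsf v}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Convergence of two-timescale gradient descent ascent in bilinear games: hypocoercivity from curved strategy sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent-ascent (GDA) is commonly said to fail on bilinear games. We show that, for typical payoffs, this failure is caused by flat strategy sets. For arbitrary closed convex strategy sets and almost every bilinear payoff, we determine when plain projected GDA converges. One curved boundary direction at the equilibrium gives global exponential convergence for every learning rate ratio $\eta$. Without such a direction, the equilibrium is either a corner or unstable. For Gaussian quantum zero-sum games, we prove that the rate is independent of the dimension and has the sharp order $\min\{\sqrt\eta,1/\sqrt\eta\}$. Both results follow from a nonlinear and nonsmooth hypocoercivity estimate.
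\end{abstract}

\section{Introduction}
Zero-sum games, Lagrangian duality and adversarial learning all lead to the problem
\begin{equation}\label{minmax}
\min_{x\in\X}\max_{y\in\Y}K(x,y).
\end{equation}
The case of a bilinear $K$ on convex sets $\X,\Y$ is central. Every zero-sum game takes this form once the players use mixed strategies, and so do quantum games and conic programs.

The simplest algorithm for \eqref{minmax} is projected gradient descent-ascent (GDA), which goes back to \cite{AHU}. Bilinear games are the standard examples on which it cycles or spirals outward \cite{HXY,MPP}. The usual remedies change either the algorithm, through averaging, extragradient steps or optimism, or the game, through regularization.

An and Lu \cite{AL} studied the unmodified dynamics with a ratio $\eta$ between the two learning rates. For quadratic games they observed a hypocoercive structure: curvature of the payoff damps some directions, and the interaction passes the damping on to the others. They obtained the rate $\min\{\sqrt\eta,1/\sqrt\eta\}$ in rescaled time, and proposed carrying hypocoercivity over to the nonlinear dynamics of mixed strategies. For the entropy-regularized Wasserstein dynamics, convergence is now known to hold globally for widely separated timescales \cite{Lu} and locally for equal ones \cite{Seo,WC26}, while it can fail globally \cite{MPV}.

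This paper develops hypocoercivity for the projected dynamics, with no regularization. The payoff then has no curvature, but the boundaries of the strategy sets may have some. We ask:
\begin{center}
\textit{When does plain GDA solve a bilinear game, and how does its rate depend on $\eta$ and on the dimension?}
\end{center}

\subsection{Our contributions}
\begin{itemize}
\item We prove a global hypocoercivity estimate for the discrete iteration, in which all dissipation comes from the constraints (Theorem \ref{thm:hypo}). The boundaries need not be smooth.

\item For every pair of closed convex sets and almost every payoff, we give a necessary and sufficient condition for exponential convergence (Theorem \ref{thm:generic}). The condition does not involve $\eta$. As a consequence, GDA on moments finds exact mixed Nash equilibria of almost every polynomial game on tori or spheres in which the players have different numbers of features (Corollary \ref{cor:mixed}).

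\item For Gaussian quantum zero-sum games, we prove a global rate that is \emph{independent of the dimension}, with a matching lower bound in $\eta$ (Theorem \ref{thm:random}). With $\eta=1$, plain GDA reaches accuracy $\eps$ in $O(\log(1/\eps))$ iterations. In contrast, the same algorithm is unstable on almost every classical matrix game that has no pure equilibrium.
\end{itemize}

\subsection{Related works}
\paragraph{Partial curvature.} The closest work besides \cite{AL} is that of Wang and Chizat \cite{WC23}. They showed that a nonzero symmetric part of the Jacobian generically gives local convergence for smooth games, and applied this to particle methods for mixed equilibria. Part 2 of the proof of Theorem \ref{thm:generic} adapts their eigenvector test. Our results are global, allow arbitrary convex constraints, and give dimension-free rates for random games. Holding and Lestas \cite{HL} described the limiting trajectories of constrained saddle flows through linear equations on faces of the domain.

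\paragraph{Bilinear and quantum games.} Optimistic GDA converges linearly on polytopes \cite{WLZL}, and polynomial bounds on linear rates are known for smoothed matrix games and random linear programs \cite{AS,Xiong}. In this literature, curved sets appear as an obstruction, because they admit examples with sublinear convergence \cite{SVX26,WLZL}. For quantum games, optimistic methods need $O(1/\eps)$ iterations in general \cite{Vas}. They converge linearly, with a game-dependent constant, if an equilibrium has full rank \cite{SVX25}. Full-rank equilibria also produce recurrent learning dynamics \cite{JPS}. For semidefinite programs, the extrapolated primal-dual method converges locally linearly under strict complementarity \cite{Jiang}. None of these convergence results covers plain GDA.

\paragraph{Hypocoercivity and other tools.} We follow \cite{AL,DMS} in separating microscopic from macroscopic coercivity; see also \cite{Villani}. In place of a modified norm we use a time cutoff and the Fourier transform, an idea from linear control theory \cite{BZ}. Parametrizing problems by their solutions is a standard route to genericity \cite{DL}. Section \ref{sec:random} uses Gordon's inequality \cite{Gordon} in the manner of \cite{TOH}, and a net argument in the spirit of eigenvector delocalization \cite{RV}.

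\paragraph{Organization} Section \ref{sec:setup} fixes notation and describes the results. Section \ref{sec:hypo} proves the hypocoercivity estimate. Sections \ref{sec:generic} and \ref{sec:random} apply it to generic games and to random quantum games. Appendix \ref{app} computes the spectrum of the random equilibrium.

\section{Setup and main results}\label{sec:setup}
Let $E_x,E_y$ be Euclidean spaces of dimensions $N_x,N_y$, and set $N=N_x+N_y$. We write $\|\cdot\|$ for Euclidean norms and for the operator norms they induce. The index $i$ ranges over the players $\{x,y\}$, and $t_\pm=\max\{\pm t,0\}$.

\subsection{Bilinear games on convex sets}
Let $\X\subset E_x$ and $\Y\subset E_y$ be nonempty, closed and convex. Let $\Pi=(\Pi_\X,\Pi_\Y)$ be the projection onto $\Z=\X\times\Y$. We consider
\begin{equation}\label{game}
K(x,y)=\ip{x}{Py}+\ip{\ell_x}{x}-\ip{\ell_y}{y},\qquad
L=\begin{bmatrix}0&P\\-P^\top&0\end{bmatrix},
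\end{equation}
so that $(\nabla_xK,-\nabla_yK)=Lz+\ell$ at $z=(x,y)$. Two-timescale GDA with ratio $\eta$ and mean step size $h$ is
\begin{equation}\label{gda}
x_{k+1}=\Pi_\X\Big(x_k-\frac{h}{\sqrt\eta}\nabla_xK(z_k)\Big),\qquad
y_{k+1}=\Pi_\Y\Big(y_k+h\sqrt\eta\,\nabla_yK(z_k)\Big).
\end{equation}
Put
\[
\mu=\min\{\sqrt\eta,1/\sqrt\eta\},\qquad \|z\|_\eta^2=\sqrt\eta\,\|x\|^2+\|y\|^2/\sqrt\eta .
\]
We say that \emph{GDA converges to $z^*$ with constant $c>0$} if
\begin{equation}\label{rate}
\|z_k-z^*\|_\eta^2\le 3\exp\Big(-\frac{c\mu}{R}\,hk\Big)\|z_0-z^*\|_\eta^2\qquad(k\ge0)
\end{equation}
for all $\eta>0$, $R\ge1$, $0<h\le c\mu/R$, and $z_0\in\Z$ with $\|z_0-z^*\|\le R$. Equilibria are fixed points of \eqref{gda}, so this property forces uniqueness. The dependence on $\eta$ in the time $hk$ is the one found in \cite{AL} for quadratic games.

A point $z^*\in\Z$ is an equilibrium exactly when $\nu^*=-(Lz^*+\ell)$ is an outward normal to $\Z$ at $z^*$. Equivalently,
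\[
z^*=\Pi(w^*),\qquad w^*=z^*+\nu^*.
\]
The map $\Pi$ is the $1$-Lipschitz gradient of a convex function. Hence its derivative $J=\operatorname{diag}(J_x,J_y)$ at $w^*$, when it exists, is symmetric with spectrum in $[0,1]$. Call an eigenvector \emph{flat} if its eigenvalue is $1$, \emph{normal} if it is $0$, and \emph{curved} otherwise. We call $z^*$ a \emph{corner} if $J=0$.

For example, a smooth boundary with principal curvatures $\varkappa_j$ gives the tangential eigenvalues $1/(1+\varkappa_j\|\nu_x^*\|)$. A polytope has no curved directions. Theorem \ref{thm:generic} states that, for almost every $(P,\ell)$, the estimate \eqref{rate} holds if and only if $z^*$ has a curved direction or is a corner.

\subsection{Random quantum games}\label{sec:model}
Let $\Hm_n$ be the space of $n\times n$ real symmetric matrices, or the space of complex Hermitian ones. We use the normalized trace $\tau=\operatorname{tr}/n$ and write
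\[
\ip UV=\tau(UV),\qquad \|U\|_1=\tau|U|\le\|U\|,\qquad
\mathcal D_n=\{X\in\Hm_n:X\succeq0,\ \tau X=1\}.
\]
Thus $X/n$ is a density matrix. The \emph{Gaussian quantum game} has $\X=\mathcal D_{n_x}$, $\Y=\mathcal D_{n_y}$ and $\ell=0$. In orthonormal bases of $E_i=\Hm_{n_i}$, the entries of $P$ are independent $\mathcal N(0,1/N)$ variables. In the real case this is also the mixed extension of a random biquadratic game on two spheres, written in terms of second moments.

Theorem \ref{thm:random} states that, if $n_x$ and $n_y$ are comparable, then with overwhelming probability \eqref{rate} holds with a constant that does not depend on the dimension.

\section{Convergence through boundary hypocoercivity}\label{sec:hypo}
Fix an equilibrium $z^*$. The loss that the first player incurs by deviating from it is
\[
g_x(u)=\begin{cases}-\ip{\nu_x^*}{u},&x^*+u\in\X,\\+\infty,&\text{otherwise.}\end{cases}
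\]
Its convex conjugate is $g_x^*(v)=\sup_{x\in\X}\ip{\nu_x^*+v}{x-x^*}$. Define $g_y,g_y^*$ in the same way, and let $g=g_x\oplus g_y$. All these functions are convex, nonnegative, and zero at the origin. They replace the symmetric part of a quadratic game.

The first assumption measures what these functions control, through seminorms $p_i,q_i$ on $E_i$ with $q_i\le\|\cdot\|$.

\begin{assumption}[microscopic coercivity]\label{micro}
For every $\eps>0$ there is $M(\eps)\ge1$ such that, for both players and all $u,v\in E_i$,
\[
p_i(u)^2\le\eps^2\|u\|^2+M(\eps)(1+\|u\|)g_i(u),\qquad
q_i(v)^2\le\eps^2\|v\|^2+M(\eps)(1+\|v\|)g_i^*(v).
\]
\end{assumption}

The second says that no oscillation of bounded frequency escapes these seminorms.

\begin{assumption}[macroscopic coercivity]\label{macro}
There are $A,B\ge1$ such that $\|P\|\le A$, $\|\nu^*\|\le A$, and
\[
\|a\|^2+\|b\|^2\le B^2\big[p_x(a)^2+p_y(b)^2+q_x(\omega a+Pb)^2+q_y(\omega b+P^\top a)^2\big]
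\]
for all $a\in E_x$, $b\in E_y$ and real $|\omega|\le20A$.
\end{assumption}

\begin{thm}\label{thm:hypo}
Under Assumptions \ref{micro} and \ref{macro}, GDA converges to $z^*$ with a constant depending only on $A$, $B$ and the function $M$.
\end{thm}

\begin{proof}
Dividing $K$ by $A$ changes $h,B,M$ by factors depending only on $A$, so we take $A=1$. Set
\[
\eps^2=10^{-6}B^{-3},\qquad M'=5M(\eps)R/\mu,\qquad c=\eps^2/(5M(\eps)).
\]
The step size restriction then reads $h\le10^{-6}/(B^3M')$.

\textbf{Step 1: rescaling.} Let $\Gamma=\operatorname{diag}(\eta^{1/4}I,\eta^{-1/4}I)$. The iteration is
\[
z_k=z_{k-1}-h\Gamma^{-2}(Lz_{k-1}+\ell+\nu_k),
\]
where $\nu_k$ is normal to $\Z$ at $z_k$. Put $\phi_k=\Gamma(z_k-z^*)$ and $\xi_k=\Gamma^{-1}(\nu_k-\nu^*)$. Then $\|\phi_k\|=\|z_k-z^*\|_\eta$, and since $\Gamma^{-1}L\Gamma^{-1}=L$,
\begin{equation}\label{scaled}
\phi_k+h\xi_k=(I-hL)\phi_{k-1}.
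\end{equation}
Because $\nu_k-\nu^*\in\partial g(z_k-z^*)$, the dissipation $D_k=\ip{\phi_k}{\xi_k}$ satisfies
\[
D_k=g(z_k-z^*)+g^*(\nu_k-\nu^*)\ge G_k:=g(z_k-z^*)\ge0.
\]
Squaring \eqref{scaled} and using the skew-symmetry of $L$ gives
\begin{equation}\label{energy}
\|\phi_k\|^2+2hD_k\le(1+h^2)\|\phi_{k-1}\|^2.
\end{equation}

Write $p^2=p_x^2+p_y^2$ and $q^2=q_x^2+q_y^2$. We claim that, whenever $\|\phi_{k-1}\|^2$ and $\|\phi_k\|^2$ are at most $4R^2/\mu$,
\begin{equation}\label{microscaled}
p(\phi_k)^2\le\eps^2\|\phi_k\|^2+M'D_k,\qquad q(\xi_k)^2\le\eps^2\|\xi_k\|^2+M'D_k.
\end{equation}
By symmetry take $\eta\le1$, so that $\mu=\sqrt\eta$. At both times, $\|x-x^*\|\le2R/\mu$ and $\|y-y^*\|\le2R$. Since $z_{k-1}\in\Z$, each projection moves its argument by at most the length of the gradient step. Hence $\|\nu_{i,k}\|\le\|\nabla_iK(z_{k-1})\|$, and so
\[
\|\nu_{x,k}-\nu_x^*\|\le2+2R,\qquad \|\nu_{y,k}-\nu_y^*\|\le2+2R/\mu.
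\]
After rescaling, the coefficients of $g_x,g_y,g_x^*,g_y^*$ in Assumption \ref{micro} are therefore at most $M(\eps)$ times
\[
\mu(1+2R/\mu),\quad (1+2R)/\mu,\quad (3+2R)/\mu,\quad \mu(3+2R/\mu).
\]
Each of these is at most $5R/\mu$, which proves \eqref{microscaled}.

\textbf{Step 2: a time window.} Let $m=\lceil64B/h\rceil$ and $T=mh\in[64B,65B]$. We will show that
\begin{equation}\label{window}
\En:=\|\phi_0\|^2\le R^2/\mu\quad\Longrightarrow\quad
\|\phi_m\|^2\le\Big(1-\frac1{2000B^2M'}\Big)\En.
\end{equation}
We may assume $\|\phi_m\|^2\ge\En/2$. As $(1+h^2)^m\le2$, inequality \eqref{energy} gives $\En/4\le\|\phi_k\|^2\le2\En$ for $0\le k\le m$. Let $\avg$ denote the average over $1\le k\le m$, and let $\bar D=\avg D_k$. Summing \eqref{energy},
\begin{equation}\label{summed}
\|\phi_m\|^2+2T\bar D\le(1+2hT)\En.
\end{equation}
In particular $T\bar D\le\En$.

The normal forces $\xi_k$ need not be small at each step, but they are controlled on average. By convexity and \eqref{scaled},
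\[
G_k-G_{k-1}\le\ip{\xi_k}{\phi_k-\phi_{k-1}}
=-h\|\xi_k\|^2-h\ip{\xi_k}{L\phi_{k-1}}\le-\tfrac h2\|\xi_k\|^2+h\En.
\]
Let $\chi_k=\sin(\pi k/m)$. Summation by parts gives
\[
\sum_{k=1}^m\chi_{k-1}^2(G_{k-1}-G_k)=\sum_{k=1}^m(\chi_k^2-\chi_{k-1}^2)G_k\le2\pi\bar D.
\]
Thus $\psi_k=\chi_k\phi_k$ and $\zeta_k=\chi_{k-1}\xi_k$ satisfy
\begin{equation}\label{sizes}
\En/8\le\avg\|\psi_k\|^2\le\En,\qquad \avg\|\zeta_k\|^2\le4\pi\bar D/T+2\En\le3\En.
\end{equation}
Moreover $\psi_0=\psi_m=0$, and
\[
\frac{\psi_k-\psi_{k-1}}h+L\psi_{k-1}+\zeta_k=r_k:=\frac{\chi_k-\chi_{k-1}}h\,\phi_k,\qquad \|r_k\|^2\le\frac{20\En}{T^2}.
\]

\textbf{Step 3: frequencies.} For $\omega\in(2\pi/T)\mathbb Z\cap(-\pi/h,\pi/h]$, let $\hat\psi,\hat\zeta,\hat r$ be the averages of $e^{-\mathrm i\omega hk}$ times $\psi_{k-1},\zeta_k,r_k$. Then
\begin{equation}\label{fourier}
(s+L)\hat\psi+\hat\zeta=\hat r,\qquad s=\frac{e^{\mathrm i\omega h}-1}{h},\qquad
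|s|\ge\frac{2|\omega|}\pi,\quad |s-\mathrm i\omega|\le\frac{h\omega^2}2.
\end{equation}
If $|\omega|>20$, then $11\|\hat\psi\|\le\|\hat\zeta\|+\|\hat r\|$. By Parseval's identity and \eqref{sizes}, these frequencies contribute at most $\En/16$ to $\sum_\omega\|\hat\psi\|^2$. Therefore
\begin{equation}\label{low}
\sum_{|\omega|\le20}\|\hat\psi\|^2\ge\En/16.
\end{equation}

Extend the seminorms to complex vectors by $p(u)^2=p(\operatorname{Re}u)^2+p(\operatorname{Im}u)^2$, and likewise for $q$. Apply Assumption \ref{macro} to $(\operatorname{Re}u_x,\operatorname{Im}u_y)$ and to $(-\operatorname{Im}u_x,\operatorname{Re}u_y)$, and add. This gives
\[
\|u\|^2\le B^2\big[p(u)^2+q((\mathrm i\omega+L)u)^2\big]\qquad(|\omega|\le20).
\]
With \eqref{fourier}, it follows that
\[
\|\hat\psi\|^2\le3B^2\big[p(\hat\psi)^2+q(\hat\zeta)^2+\|\hat r\|^2+(200h)^2\|\hat\psi\|^2\big].
\]
Jensen's inequality, \eqref{microscaled} and \eqref{sizes} give $p(\hat\psi)^2+q(\hat\zeta)^2\le4\eps^2\En+2M'\bar D$ at each frequency. The sum in \eqref{low} has at most $7T$ terms, so
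\[
\frac{\En}{16}\le42B^2M'T\bar D+3B^2\Big[28T\eps^2+\frac{20}{T^2}+(200h)^2\Big]\En.
\]
Each of the last three terms contributes at most $\En/64$. Hence $2T\bar D\ge\En/(1344B^2M')$. Since $2hT\le1/(7000B^2M')$, inequality \eqref{summed} proves \eqref{window}.

The hypothesis of \eqref{window} holds initially, and its conclusion preserves it. We may thus repeat the argument on consecutive windows. Within a window, $\|\phi_k\|^2$ grows by a factor of at most $2$. This yields \eqref{rate}.
\end{proof}

\section{Convergence of generic bilinear games}\label{sec:generic}
In this section the strategy sets are arbitrary. ``Almost every'' refers to Lebesgue measure.

\begin{thm}\label{thm:generic}
Fix nonempty closed convex sets $\X,\Y$. For almost every $(P,\ell)$ for which \eqref{game} has an equilibrium, the equilibrium $z^*$ is unique, $J=D\Pi(w^*)$ exists, and the following alternative holds.
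\begin{enumerate}
\item[(i)] If $J$ has an eigenvalue in $(0,1)$, or if $J=0$, then GDA converges to $z^*$ with some constant $c>0$.
\item[(ii)] Otherwise $z^*$ is a Lyapunov unstable fixed point of \eqref{gda} for every $h>0$ and $\eta>0$.
\end{enumerate}
\end{thm}

\begin{proof}
We first derive Assumption \ref{micro} from differentiability at the single point $w^*$. We then show that Assumption \ref{macro} is generic in case (i), and finally treat case (ii).

\textbf{Part 1.} Suppose that $J$ exists, and set
\begin{equation}\label{semiJ}
p_i(u)^2=\ip{u}{(I-J_i)u},\qquad q_i(v)^2=\ip{v}{J_iv}.
\end{equation}
The proximal map of $g_x$ is $u\mapsto\Pi_\X(w_x^*+u)-x^*=J_xu+o(\|u\|)$. Hence the Moreau envelope $e(u)=\min_d\{g_x(d)+\frac12\|u-d\|^2\}$ has gradient $(I-J_x)u+o(\|u\|)$, and $e(0)=0$. By Moreau's identity, the envelope of $g_x^*$ is $\frac12\|\cdot\|^2-e$. A function dominates its envelope, so
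\[
2g_x(u)\ge p_x(u)^2-o(\|u\|^2),\qquad 2g_x^*(v)\ge q_x(v)^2-o(\|v\|^2).
\]
Given $\eps$, choose $r\le1$ so that both errors are at most $\eps^2$ times the squared norm on the ball of radius $r$. If $\|u\|>r$, apply the first bound to $tu$ with $t=r/\|u\|$, and use $g_x(tu)\le tg_x(u)$. This gives
\[
p_x(u)^2\le\eps^2\|u\|^2+(2/r)\|u\|\,g_x(u).
\]
The same argument applies to $g_x^*$ and to the other player. Assumption \ref{micro} follows.

\textbf{Part 2.} Define $\Psi_P(w)=\Pi(w)-w-L\Pi(w)$. The points $w^*$ associated with the equilibria of $(P,\ell)$ are exactly the solutions of $\Psi_P(w)=\ell$. The map $(P,w)\mapsto(P,\Psi_P(w))$ is locally Lipschitz, with Jacobian determinant $\pm\det(I-J+LJ)$. By the area formula, it sends null sets and its critical set to null sets. We may therefore discard any null set of pairs $(P,w^*)$. By Rademacher's theorem, we may assume that
\begin{equation}\label{regular}
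J\text{ exists and }I-J+LJ\text{ is invertible.}
\end{equation}
Then $w^*$ is isolated in $\Psi_P^{-1}(\ell)$. This set is an affine image of the convex set of equilibria, so it is a single point, and $z^*$ is unique.

By compactness, Assumption \ref{macro} holds for \eqref{semiJ} if, for every real $\omega$, the system
\begin{equation}\label{mode}
J_xa=a,\quad J_yb=b,\quad J_x(\omega a+Pb)=0,\quad J_y(\omega b+P^\top a)=0
\end{equation}
forces $u=(a,b)=0$. If $\omega=0$, then $Ju=u$ and $JLu=0$, so $(I-J+LJ)(u-Lu)=0$. By \eqref{regular}, $u-Lu=0$, and applying $J$ gives $u=0$. This step does not use (i).

Now assume (i) and $\omega\ne0$. If $J=0$ there is nothing to prove. Otherwise one player, say the first, has a curved direction $\mathbf e$. Let $F_i=\ker(I-J_i)$, and let $P_0:F_y\to F_x$ be the compression of $P$. Since $\mathbf e\perp F_x$, a nonzero solution of \eqref{mode} satisfies
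\[
P_0b=-\omega a,\qquad P_0^\top a=-\omega b,\qquad \ip{\mathbf e}{Pb}=0.
\]
In particular, $b\neq0$ is an eigenvector of $P_0^\top P_0$ with a nonzero eigenvalue.

Fix $w^*$, which fixes $F_x,F_y$ and $\mathbf e$. For almost every $P_0$ the nonzero singular values are simple, so $b$ lies on one of finitely many lines determined by $P_0$. The functional $\ip{\mathbf e}{P\,\cdot}$ on $F_y$ consists of entries of $P$ outside $P_0$. For almost every value of these entries, it vanishes on none of those lines. The exceptional set of pairs $(P,w^*)$ is Borel, being defined by a semialgebraic condition on $(P,J)$. It is null by Fubini's theorem. Theorem \ref{thm:hypo} now proves (i).

\textbf{Part 3.} In case (ii), $J$ is a nonzero orthogonal projection. We first check that $\Pi_\X$ has derivative $J_x$ at $x^*+t\nu_x^*$ for every $t>0$. Write $\Pi_\X(x^*+t\nu_x^*+d)=x^*+u$ and $v=(d-u)/t$. Then $u,v=O(\|d\|)$, and $\nu_x^*+v$ is normal to $\X$ at $x^*+u$. Therefore
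\[
u=\Pi_\X(w_x^*+u+v)-x^*=J_x(u+v)+o(\|d\|).
\]
As $J_x$ is a projection, both $(I-J_x)u$ and $J_xv$ are $o(\|d\|)$. Hence $u=J_xd+o(\|d\|)$. The same holds for $\Pi_\Y$.

In the variable $\phi$, the iteration thus has derivative $J(I-hL)$ at its fixed point. On the range of $J$ this is $I-hJLJ$. The skew-symmetric operator $JLJ$ is injective there, by the case $\omega=0$ above. So the derivative has an eigenvalue $1+\mathrm ih\sigma$ with $\sigma\ne0$ real. In finite dimensions, differentiability at the fixed point and an eigenvalue outside the unit disk imply instability. Since the iteration is continuous and maps into $\Z$, the instability also holds within $\Z$.
\end{proof}

\begin{remark}
For polytopes, $J$ is always a projection. Hence almost every matrix game without a pure equilibrium falls under (ii). For the semidefinite cone, write $w_x^*=X^*-S^*$ with $X^*,S^*\succeq0$ and $X^*S^*=0$. Rotating in the plane of two eigenvectors shows that $J_x$ has the eigenvalue $s/(s+s')$, for any positive eigenvalues $s$ of $X^*$ and $s'$ of $S^*$. If $\Y=\R^{N_y}$ with $1\le N_y<N_x$, then $X^*\ne0$ and $S^*\neq0$ for almost all data. So GDA on the plain Lagrangian solves almost every such semidefinite program that has a saddle point.
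\end{remark}

We next turn to mixed strategies in continuous games. Let each $\mathcal M_i$ be a torus or a sphere of positive dimension. Let $\mathbf f_i:\mathcal M_i\to\R^{N_i}$ list an $L^2$-orthonormal basis of the mean-zero polynomials up to a fixed positive degree (trigonometric polynomials on a torus). Up to a constant, a general kernel of these degrees is
\[
\mathsf K(s,t)=K(\mathbf f_x(s),\mathbf f_y(t)).
\]
For probability measures, put $\mathsf d_i(\mathfrak p,\mathfrak p')=\|\int\mathbf f_i\,d(\mathfrak p-\mathfrak p')\|$. GDA in this moment geometry is
\begin{equation}\label{mixed}
\begin{aligned}
\mathfrak p_{k+1}&\in\operatorname*{argmin}_{\mathfrak p}\Big\{\iint\mathsf K\,d\mathfrak p\,d\mathfrak q_k+\frac{\sqrt\eta}{2h}\,\mathsf d_x(\mathfrak p,\mathfrak p_k)^2\Big\},\\
\mathfrak q_{k+1}&\in\operatorname*{argmax}_{\mathfrak q}\Big\{\iint\mathsf K\,d\mathfrak p_k\,d\mathfrak q-\frac1{2h\sqrt\eta}\,\mathsf d_y(\mathfrak q,\mathfrak q_k)^2\Big\}.
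\end{aligned}
\end{equation}

\begin{cor}\label{cor:mixed}
Let $N_x\ne N_y$. For almost every $\mathsf K$ there are $c,C>0$ such that, for all initial measures, all $\eta>0$ and all $0<h\le c\mu$,
\[
\max_t\int\mathsf K(\cdot,t)\,d\mathfrak p_k-\min_s\int\mathsf K(s,\cdot)\,d\mathfrak q_k\le C\mu^{-1}e^{-c\mu hk}.
\]
If $N_x=N_y$, the same holds for almost every $\mathsf K$ for which at least one equilibrium moment vector lies on the boundary of $\operatorname{conv}\mathbf f_i(\mathcal M_i)$.
\end{cor}

\begin{proof}
The moments follow \eqref{gda} on the compact semialgebraic sets $\X=\operatorname{conv}\mathbf f_x(\mathcal M_x)$ and $\Y=\operatorname{conv}\mathbf f_y(\mathcal M_y)$. The origin is interior to $\X$, because a nonzero mean-zero function has a positive maximum. The connected compact group of translations or rotations acts orthogonally on $\R^{N_x}$. It preserves $\X$ and fixes no nonzero vector.

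We show that, for almost every $w$, either $w$ is interior to $\X$ or $J_x=D\Pi_\X(w)$ has an eigenvalue in $(0,1)$. The semialgebraic map $\Pi_\X$ is analytic on an open set of full measure. On a component $U$ of that set, the identity $J_x^2=J_x$ holds either on a null set or everywhere. Suppose that it holds everywhere.

Differentiating it shows that the symmetric $3$-tensor $DJ_x$ vanishes whenever two of its arguments lie in the same eigenspace of $J_x$. There are only two eigenspaces, so $DJ_x=0$. Thus $\Pi_\X$ is affine on $U$, and $\Pi_\X(U)$ is relatively open in an affine subspace $\mathcal A$. Since $\Pi_\X$ commutes with the group, elements near the identity preserve $\mathcal A$. By connectedness the whole group does, and averaging an orbit gives $0\in\mathcal A$. For $w\in U$, the normal $\nu=w-\Pi_\X(w)$ is orthogonal to $\mathcal A$. Hence $\max_{\X}\ip{\nu}{\cdot}=0$, and so $\nu=0$. Therefore $U\subset\X$, as required.

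Discard the exceptional $w^*$ as in Part 2 above. Then (i) holds unless both moment vectors are interior. In that case $J=I$, and \eqref{regular} makes $L$ invertible, which forces $N_x=N_y$. Finally, the duality gap is a Lipschitz function of the moments that vanishes at $z^*$, so \eqref{rate} gives the bound.
\end{proof}

\section{Convergence of random quantum games}\label{sec:random}
The constant in Theorem \ref{thm:generic} comes from compactness and could be very small in high dimension. We now show that it stays bounded below for the game of Section \ref{sec:model}.

\begin{thm}\label{thm:random}
For every $\alpha\in(0,1]$ there are $c,C>0$ with the following property. If $\alpha\le n_x/n_y\le1/\alpha$ and $N\ge C$, then with probability at least $1-e^{-cN}$:
\begin{enumerate}
\item[(i)] the Gaussian quantum game has a unique equilibrium $z^*$, it satisfies $\|z^*\|\le C$, and GDA converges to it with constant $c$;
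\item[(ii)] for every $\eta>0$ and $0<h\le\mu$, there is $z_0\in\Z$ with $0<\|z_0-z^*\|\le C$ such that
\[
\|z_k-z^*\|_\eta\ge\tfrac12\|z_0-z^*\|_\eta\qquad\text{for all }k\le c/(h\mu).
\]
\end{enumerate}
\end{thm}

\begin{remark}
Start from the maximally mixed states $z_0=(I,I)$, with $\eta=1$ and a small constant step size. Then $O(\log(1/\eps))$ iterations bring both density matrices within trace distance $\eps$ of the equilibrium, for every $\eps\in(0,1/2)$. An iteration costs two products with $P$ or $P^\top$ and two eigendecompositions. By (ii), the factor $\mu$ in the rate cannot be improved, so the best ratio is of order one.
\end{remark}

\paragraph{Proof of Theorem \ref{thm:random}}
Part 1 records the spectrum of the equilibrium. Part 2 proves microscopic coercivity in the trace norm, which is weaker than the Euclidean norm. Part 3 shows that the random interaction makes up for this weakness. Part 4 proves the lower bound. Constants depend only on $\alpha$, and $N$ is large.

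\paragraph{Part 1}
An equilibrium $(X,Y)$ exists by the minimax theorem. If $\val$ is the value of the game, the optimality conditions are
\begin{equation}\label{kkt}
PY=\val I+S_x,\qquad P^\top X=\val I-S_y,
\end{equation}
with $S_x,S_y\succeq0$ and $XS_x=0$, $YS_y=0$. Put $W_x=X-S_x$ and $W_y=Y-S_y$. Then $X,Y$ and $S_x,S_y$ are the positive and negative parts of $W_x,W_y$.

For $\delta>0$, let $k_i^\pm$ be the number of eigenvalues of $\pm W_i$ that are at least $\delta$, and let $d_i^\pm=\dim\Hm_{n_i-k_i^\pm}$. Roughly, $d_i^-$ counts flat directions and $d_i^+$ counts normal ones.

\begin{claim}\label{spectrum}
There are $\delta\in(0,1)$ and $c,C>0$ such that, with probability at least $1-e^{-cN}$, we have $\|P\|\le2$ and every equilibrium satisfies
\begin{equation}\label{admissible}
\begin{gathered}
\|W_i\|\le C,\qquad |\val|\le C,\qquad \tau\big((W_i)_+\big)=1,\qquad k_i^+\ge\delta n_i,\\
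d_x^-+d_y^+\le N_y-\delta N,\qquad d_y^-+d_x^+\le N_x-\delta N.
\end{gathered}
\end{equation}
\end{claim}
The proof is in Appendix \ref{app}. On this event, $\|P\|$ and $\|\nu^*\|$ are bounded by a constant $A\ge1$.

\paragraph{Part 2}
For either player, drop the index, let $\Phi^\pm=\min\{W_\pm,1\}$ by functional calculus, and define
\begin{equation}\label{semiW}
p(U)=\|\Phi^-U\|_1+|\tau U|,\qquad q(V)=\min_{s\in\R}\|\Phi^+(V-sI)\|_1.
\end{equation}
These are seminorms, and $q\le\|\cdot\|$. Write $X=W_+$ and $S=W_-$.

If $g(U)<\infty$, then $X'=X+U\in\mathcal D_n$, $\tau U=0$, and $g(U)=\ip S{X'}$. We have $\Phi^-X=0$ and $(\Phi^-)^2\preceq S$. The Cauchy--Schwarz inequality for the factorization $(\Phi^-X'^{1/2})X'^{1/2}$ gives
\[
p(U)^2=\|\Phi^-X'\|_1^2\le\tau\big((\Phi^-)^2X'\big)\,\tau X'\le g(U).
\]
For the conjugate, let $s$ be the largest eigenvalue of $V-S$, and put $S'=sI-V+S\succeq0$. Then $g^*(V)=\ip{S'}X$. In the same way,
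\[
q(V)^2\le\|\Phi^+S'\|_1^2\le g^*(V)\,\tau S',\qquad
\tau S'=g^*(V)+\ip{S-V}{I-X}.
\]
If $g^*(V)\le1+\|V\|$, it follows that $q(V)^2\le C(1+\|V\|)g^*(V)$. Otherwise the same bound follows from $q(V)\le\|V\|$. Thus Assumption \ref{micro} holds with a constant function $M$.

\paragraph{Part 3}
The seminorms \eqref{semiW} depend on $P$ through the equilibrium. To handle this dependence we take a union bound over all possible equilibria. Call $\Theta=(W_x,W_y,\val)$ \emph{admissible} if it satisfies \eqref{admissible}, and \emph{realized} if it also satisfies \eqref{kkt}. There are polynomially many choices of the integers $k_i^\pm$, so we may fix them. We work on the event $\|P\|\le2$. Below, $t>0$ is small, and constants do not depend on $t$.

\emph{Covering numbers.} Fix an admissible $\Theta$, one player, and a constant $C_0$. We claim that the sets
\begin{equation}\label{sets}
\{U:\|U\|\le C_0,\ p(U)\le C_0t\},\qquad \{V:\|V\|\le C_0,\ q(V)\le C_0t\}
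\end{equation}
can be covered by $C^Nt^{-d^-}$ and $C^Nt^{-d^+-1}$ Euclidean balls of radius $Ct$, respectively.

Let $Q$ be the spectral projection of $W$ onto $(-\infty,-\delta]$, and let $Q^\perp=I-Q$. Then
\[
\|U-Q^\perp UQ^\perp\|_1\le2\|QU\|_1\le2p(U)/\delta.
\]
So the first set lies within trace norm $Ct$ of a subspace of dimension $d^-$. A standard Gaussian vector in $\Hm_n$ has expected spectral norm $O(n)=O(\sqrt N)$. By trace duality and Sudakov's inequality, the unit ball of $\|\cdot\|_1$ is therefore covered by $C^N$ Euclidean unit balls. The first set is thus contained in the Euclidean $Ct$-neighborhoods of $C^N$ translates of the subspace. The part of each neighborhood with $\|U\|\le C_0$ is covered by $(C/t)^{d^-}$ balls of radius $Ct$. For the second set, use the projection onto $[\delta,\infty)$ and add $\R I$ to the subspace. This proves the claim.

The admissible $\Theta$ themselves have a $t$-net of admissible points of size $(C/t)^{N+1}$. Lipschitz functions of a Hermitian matrix have the same Lipschitz constant in $\|\cdot\|$. Also, the minimizing $s$ in \eqref{semiW} satisfies $|s|\le2\|V\|/\delta^2$, since $\tau\Phi^+\ge\delta^2$. So moving $\Theta$ by $t$ changes $X,Y,S_i$, and the seminorms on bounded sets, by at most $Ct$. Joint covering numbers for $\Theta$ and vectors in \eqref{sets} are therefore bounded by the products of the bounds above.

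\emph{Small ball probabilities.} Let $j,l\in\{1,2\}$. Fix $j$ vectors in $E_x$ and $l$ vectors in $E_y$ whose Gram matrices are at least $\sigma^2I$. Suppose that their images under $P^\top$ and $P$ are prescribed up to errors $Ct$. In bases adapted to their spans, this confines $d=jN_y+lN_x-jl$ independent entries of $P$ to a ball of radius $C't/\sigma$. The Gaussian density is at most $(N/2\pi)^{d/2}$, the unit ball has volume at most $(2\pi e/d)^{d/2}$, and $d\ge N/2$. So the probability is at most
\begin{equation}\label{smallball}
(C''t/\sigma)^{\,jN_y+lN_x-jl}.
\end{equation}

\emph{Modes carried by one player.} Consider the event that, for some realized $\Theta$, there is a unit vector $a$ with
\begin{equation}\label{oneside}
p_x(a)\le t,\qquad q_y(P^\top a)\le t.
\end{equation}
The triples $(\Theta,a,V)$ with $\Theta$ admissible, $\|a\|=1$, $\|V\|\le2$, $p_x(a)\le t$ and $q_y(V)\le t$ form a deterministic set. It contains a $Ct$-net of size
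\[
C^Nt^{-(N+1)-d_x^--(d_y^++1)}.
\]
On the event, some net point satisfies \eqref{kkt} and $P^\top a=V$ up to errors $Ct$. The Gram matrix of $(X,a)$ is bounded below for small $t$, because $\tau X=1$, $\|X\|\le C$ and $|\tau a|\le t$. Also $\|Y\|\ge1$. By \eqref{smallball} with $(j,l)=(2,1)$, the probability of the event is at most
\[
C^Nt^{N_y-d_x^--d_y^+-4}\le C^Nt^{\delta N-4}.
\]
This is at most $e^{-N}$ for a small constant $t=t_1\le1$. The same holds with the players exchanged. We exclude both events.

\emph{Modes carried by both players.} Let $t\le t_1/4$. Suppose that Assumption \ref{macro} fails with $B=1/t$ for some realized $\Theta$. Then there are $|\omega|\le20A$ and $\|a\|^2+\|b\|^2=1$ such that
\begin{equation}\label{twoside}
V_x=\omega a+Pb,\qquad V_y=\omega b+P^\top a
\end{equation}
satisfy $p_x(a),p_y(b),q_x(V_x),q_y(V_y)\le t$.

If $\|b\|\le t_1/(80A)$, then $\|a\|\ge1/2$, and $a/\|a\|$ satisfies \eqref{oneside} at level $t_1$. This has been excluded. By symmetry, both $\|a\|$ and $\|b\|$ exceed $t_1/(80A)$. For small $t$, the Gram matrices of $(X,a)$ and $(Y,b)$ are then bounded below by a constant.

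The tuples $(\Theta,\omega,a,b,V_x,V_y)$ obeying these norm and seminorm bounds have a $Ct$-net of size
\[
C^Nt^{-(N+1)-1-d_x^--d_y^--(d_x^++1)-(d_y^++1)}.
\]
Some net point satisfies \eqref{kkt} and \eqref{twoside} up to errors $Ct$. By \eqref{smallball} with $(j,l)=(2,2)$ and by \eqref{admissible}, this has probability at most
\[
C^Nt^{N-d_x^--d_y^--d_x^+-d_y^+-8}\le C^Nt^{2\delta N-8}.
\]
This is at most $e^{-N}$ for a small constant $t=t_2$. So Assumption \ref{macro} holds with $B=1/t_2$, and Theorem \ref{thm:hypo} proves (i).

\paragraph{Part 4}
By symmetry take $\eta\le1$. Restrict the second player to matrices supported on the first $n'=\lfloor\delta n_y/2\rfloor$ coordinates. Up to constant normalizations, the restricted game is a Gaussian quantum game of sizes $(n_x,n')$. By Claim \ref{spectrum} with a smaller $\alpha$, it has an equilibrium $z_0=(X_0,Y_0)$ with $\|z_0\|\le C$, outside an event of probability $e^{-cN}$.

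The rank of $Y_0$ is at most $\delta n_y/2$, whereas $Y$ has at least $\delta n_y$ eigenvalues of size at least $\delta$. Hence $\|Y_0-Y\|^2\ge\delta^3/2$.

Run \eqref{gda} for the full game from $z_0$. Since $X_0$ is a best response to $Y_0$, we have $X_1=X_0$. Also $\|Y_1-Y_0\|\le Ch\mu$. Therefore
\[
\|z_1-z_0\|_\eta\le Ch\mu\,\|z_0-z^*\|_\eta .
\]
The iteration is $\sqrt{1+4h^2}$-Lipschitz in $\|\cdot\|_\eta$, so
\[
\|z_k-z_0\|_\eta\le Ckh\mu\,e^{2h^2k}\,\|z_0-z^*\|_\eta .
\]
If $h\le\mu$ and $k\le c/(h\mu)$ with $c$ small, the factor on the right is at most $1/2$. This proves (ii). $\Box$

\section{Discussion}
The boundary of a strategy set can supply the damping that a bilinear payoff lacks. For generic payoffs, the geometry at the equilibrium decides whether GDA converges, and the ratio $\eta$ affects only the speed and the admissible step size. In random quantum games a fixed proportion of the directions is curved, and the speed does not depend on the dimension.

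The results have three limitations. The constant in Theorem \ref{thm:generic} is not effective. The net argument in Theorem \ref{thm:random} gives a very conservative constant, and the true rate remains to be computed. Finally, Corollary \ref{cor:mixed} concerns the moment geometry, whose projections can be expensive, and makes no claim about Wasserstein dynamics. It would be interesting to know whether a positive proportion of curved directions gives a dimension-free rate for general convex sets.

\appendix
\section{Proof of Claim \ref{spectrum}}\label{app}
Let $\kappa_i=\sqrt{N_i/N}$. These numbers are bounded below in terms of $\alpha$. Since $\kappa_x+\kappa_y\le\sqrt2$, the standard Gaussian norm bound gives $\|P\|\le2$ with probability at least $1-e^{-cN}$.

For $U\in\Hm_n$, let $\lambda(U)\in L^2(0,1)$ be the nonincreasing step function of its eigenvalues. Then
\[
\|\lambda(U)\|=\|U\|,\qquad \ip UV\le\ip{\lambda(U)}{\lambda(V)},\qquad \|\lambda(U)-\lambda(V)\|\le\|U-V\|.
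\]
Let $\gamma$ be the nonincreasing quantile function of the semicircle law $\varsigma$ on $[-2,2]$.

\paragraph{A uniform inequality.}
Let $\Xi_i\in E_i$ be independent vectors with independent $\mathcal N(0,1/N)$ coordinates. We use Gordon's inequality \cite{Gordon} in the following form. If $\mathcal T$ is a compact set of pairs $(a,w)\in E_x\times E_y$ with $\|a\|=1$, then
\[
\mathbb P\{\exists(a,w)\in\mathcal T:P^\top a=w\}\le
2\,\mathbb P\{\exists(a,w)\in\mathcal T:\|\Xi_y-w\|\le\ip{\Xi_x}{a}\}.
\]
This is the min-max comparison, over $(a,w)\in\mathcal T$ and unit $b$, of the processes
\[
\ip a{Pb}+\Xi_0-\ip wb\qquad\text{and}\qquad\ip{\Xi_y-w}b-\ip{\Xi_x}a.
\]
Here $\Xi_0$ is an independent $\mathcal N(0,1/N)$ scalar, and the factor $2$ comes from conditioning on $\Xi_0\le0$.

Fix $\eps\in(0,1)$. By Wigner's theorem and Gaussian concentration, $\|\lambda(\Xi_i)-\kappa_i\gamma\|<\eps/2$ with probability at least $1-e^{-c(\eps)N}$ for large $N$. Take for $\mathcal T$ the pairs with $\|w\|\le2$ and $\|\kappa_y\gamma-\lambda(w)\|\ge\kappa_x\ip\gamma{\lambda(a)}+\eps$. Then repeat the argument with the players exchanged. Outside an exponentially unlikely event, all unit vectors $a,b$ satisfy
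\begin{equation}\label{gordon}
\|\kappa_y\gamma-\lambda(P^\top a)\|\le\kappa_x\ip\gamma{\lambda(a)}+\eps,\qquad
\|\kappa_x\gamma-\lambda(-Pb)\|\le\kappa_y\ip\gamma{\lambda(b)}+\eps.
\end{equation}

\paragraph{The shape of an equilibrium.}
Apply \eqref{gordon} to $a=X/\|X\|$ and $b=Y/\|Y\|$. Set
\[
\beta_x=\kappa_x\ip\gamma{\lambda(a)},\quad \beta_y=\kappa_y\ip\gamma{\lambda(b)},\quad
r_x=\kappa_x\gamma-\lambda(-Pb),\quad r_y=\kappa_y\gamma-\lambda(P^\top a).
\]
We have $\beta_i\in[0,1]$, since the profiles are nonincreasing and $\gamma$ has mean zero and norm one. By \eqref{kkt},
\[
\lambda(a)=\frac{\lambda(W_x)_+}{\|X\|},\qquad
\lambda(-Pb)=\frac{-\val-\lambda(W_x)_-}{\|Y\|},\qquad
\lambda(P^\top a)=\frac{\val-\lambda(W_y)_-}{\|X\|},
\]
and $\lambda(b)=\lambda(W_y)_+/\|Y\|$. The terms containing $\val$ cancel in the sum
\[
\ip{r_x}{\lambda(a)}+\ip{r_y}{\lambda(b)}=\beta_x+\beta_y.
\]
On the other hand, \eqref{gordon} gives $\|r_x\|\le\beta_y+\eps$ and $\|r_y\|\le\beta_x+\eps$. Hence $\ip{r_x}{\lambda(a)}\ge\beta_y-\eps$, and
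\[
\|r_x-\beta_y\lambda(a)\|^2\le(\beta_y+\eps)^2-2\beta_y(\beta_y-\eps)+\beta_y^2\le5\eps.
\]
Likewise $\|r_y-\beta_x\lambda(b)\|^2\le5\eps$.

Write $\approx$ for equality up to $O(\sqrt\eps)$, in $L^2$ or in $\R$. Put $\theta_x=-\val/(\kappa_x\|Y\|)$ and $\theta_y=\val/(\kappa_y\|X\|)$. Rearranging $r_x\approx\beta_y\lambda(a)$ and taking positive and negative parts, we get
\begin{equation}\label{shape}
\frac{\beta_y}{\|X\|}\lambda(W_x)_+\approx\kappa_x(\gamma-\theta_x)_+,\qquad
\frac1{\|Y\|}\lambda(W_x)_-\approx\kappa_x(\gamma-\theta_x)_-.
\end{equation}
The same relations hold with the players exchanged.

Let $F(\theta)=\ip\gamma{(\gamma-\theta)_+}$. This function is continuous and nonincreasing, with $F(0)=1/2$ and $F(2)=0$. Pairing the first relation of each player with $\kappa_i\gamma$ gives
\begin{equation}\label{balance}
\kappa_x^2F(\theta_x)\approx\beta_x\beta_y\approx\kappa_y^2F(\theta_y).
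\end{equation}
By symmetry assume $\val\ge0$, so that $\theta_x\le0\le\theta_y$. Then $F(\theta_x)\ge1/2$. For small $\eps$, \eqref{balance} forces $\theta_y\in[0,2-c]$, with $c>0$ depending only on $\alpha$.

Integrating the first relation in \eqref{shape} and using $\tau X=1$ gives $\beta_y/\|X\|\ge c$. The same holds for the other player. Thus $1\le\|X\|,\|Y\|\le C$, and \eqref{kkt} bounds $\val=\ip X{PY}$ and $\|W_i\|$.

\paragraph{Counting dimensions.}
Let $\rho_i=\varsigma((\theta_i,\infty))$, so that $\rho_i\ge c$. Take $\eps=\delta^3$. The coefficients on the left of \eqref{shape} are at most one, and $\varsigma$ has a bounded density. Chebyshev's inequality therefore gives
\[
k_i^+/n_i\ge\rho_i-C\delta,\qquad k_i^-/n_i\ge1-\rho_i-C\delta.
\]
In particular $k_i^+\ge\delta n_i$ for small $\delta$. For large $N$,
\begin{equation}\label{dims}
d_i^-\le(\rho_i^2+C\delta)N_i,\qquad d_i^+\le\big((1-\rho_i)^2+C\delta\big)N_i.
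\end{equation}
For Lipschitz $f$, the semicircle law satisfies
\[
\int sf(s)\,d\varsigma(s)=\iint\frac{f(s)-f(t)}{s-t}\,d\varsigma(s)\,d\varsigma(t).
\]
Taking $f(s)=(s-\theta_i)_+$ yields
\[
F(\theta_i)-\rho_i^2=2\iint_{s>\theta_i>t}\frac{s-\theta_i}{s-t}\,d\varsigma\,d\varsigma,\qquad
1-F(\theta_i)-(1-\rho_i)^2=2\iint_{s>\theta_i>t}\frac{\theta_i-t}{s-t}\,d\varsigma\,d\varsigma.
\]
Both integrals are nonnegative. For $i=y$ they are at least a constant $c>0$, since $\theta_y\in[0,2-c]$. By \eqref{dims} and \eqref{balance},
\begin{align*}
d_x^-+d_y^+&\le F(\theta_x)N_x+(1-F(\theta_y)-c)N_y+C\delta N\le N_y-c'N+C'\delta N,\\
d_y^-+d_x^+&\le(F(\theta_y)-c)N_y+(1-F(\theta_x))N_x+C\delta N\le N_x-c'N+C'\delta N.
\end{align*}
The constants $c',C'$ do not depend on $\delta$. Choosing $\delta$ small proves \eqref{admissible}. $\Box$

\end{document}
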